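# The Hyperdimensional Transform on Irregular Universes: Second-Order Accuracy for Every Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperdimensional transform stores a function in a long random vector and returns a smoothed copy of it. The smoothing kernel is nonnegative, positive semidefinite and doubly stochastic. Its trace $N$ determines how long the vector must be. Standard kernels of this kind lose their second-order accuracy at boundaries and at jumps of the density. We ask whether this loss can be avoided, and show that it always can. For every probability measure on the unit ball of $\mathbb R^d$, we construct a bipolar encoding whose bias on $C^2$ functions is $O(N^{-2/d})$ in every $L^p$ with $p<\infty$. The constants do not depend on the measure. More precisely, bias $\varepsilon$ at length scale $l\geq\varepsilon$ costs a trace of exact order $(l\varepsilon)^{-d/2}$ in the worst case. Under a lower bound on the mass of balls, real-valued encodings achieve second-order accuracy uniformly, boundary included. For general measures, this is impossible. The construction uses entropic optimal transport from the universe to a space of quadratic functions.

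**Keywords:** integral transforms, hyperdimensional computing, doubly stochastic kernels, boundary bias, entropic optimal transport

## 1 Introduction

### 1.1 The hyperdimensional transform

Hyperdimensional computing represents objects by long random vectors, often with entries $\pm1$ [3]. Dewulf, Stock and De Baets [1] turned this idea into an integral transform. They start from a stochastic process $\Phi$ on a measure space $(X,\mu)$ and divide it by a normalization function $n$. The resulting process $\Delta=\Phi/n$ is required to satisfy
$$
\int_X P(x,y)\,\mathrm d\mu(y)=1\quad\text{for all }x\in X,\qquad\text{where }P(x,y)=\mathbf E[\Delta(x)\Delta(y)].\tag{1}
$$
Given independent samples $\Delta_1,\dots,\Delta_D$, the transform of $f$ and the back-transformed function are
$$
F_i=\int_X f\Delta_i\,\mathrm d\mu,\qquad \tilde f(x)=\frac1D\sum_{i=1}^D F_i\Delta_i(x).
$$
As $D$ grows, $\tilde f$ tends to $Pf=\int P(\cdot,y)f(y)\,\mathrm d\mu(y)$. The approximation theory in [1] concerns encodings with a *length scale* $l$: the kernel is positive at distances below $l$ and zero at all other distances. Applications to statistical modelling are developed in [2].

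### 1.2 Symmetric smoothing

Since one encoding serves for both directions of the transform, $P$ is symmetric and positive semidefinite. The length scale also makes it nonnegative. These constraints exclude the usual remedy for boundaries and uneven densities, local linear fitting, whose weights are neither symmetric nor nonnegative.

The trace $N$ of $P$ measures its resolution. Averaging over about $N$ small cubes gives a bias of order $N^{-1/d}$ for any measure. We call a bias of order $N^{-2/d}$ *second-order accuracy*.

Second-order accuracy is known in regular settings. The doubly stochastic Gaussian kernel has it on closed manifolds with a smooth positive density [4, 5], and Bernstein–Durrmeyer operators have it on a simplex [8]. At a boundary, the Gaussian kernel acquires a first-order term, which can even be used to detect the boundary [6]. For rough domains and arbitrary measures, the results we know give convergence or first-order estimates [7, 9].

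### 1.3 Further outline

This paper asks: *on which universes can the hyperdimensional transform be second-order accurate, and which length scale does this require?*

In $L^p$ with $p<\infty$, it can be so on every bounded universe in $\mathbb R^d$. The measure may be singular or atomic, and its support may be any compact set. For $0<\varepsilon\le l\le1$, we prove
$$
\sup_\mu\ \inf\{N:\ \text{length scale } l,\ \text{bias at most }\varepsilon\text{ in }L^p(\mu)\}\ \asymp\ (l\varepsilon)^{-d/2}.\tag{2}
$$
The implied constants depend only on $d$ and $p$. The formula holds for real-valued and for bipolar encodings. Thus second-order accuracy on all universes is possible, and it requires a length scale that does not shrink with $\varepsilon$.

Section 2 defines bias and noise. Section 3 constructs a kernel on finite universes, and Section 4 realizes it with signs. Section 5 passes to arbitrary universes and also treats uniform approximation. Section 6 proves the lower bounds, and Section 7 derives the optimal error at finite $D$. Section 8 compares the construction with earlier methods and credits its ingredients.

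## 2 Bias and noise of an encoding

In this section, we fix the setting and separate the two sources of error. We write $B(x,r)$ for a closed ball and $\mathbb B=B(0,1)\subset\mathbb R^d$. Positive constants $c$ and $C$ depend only on $d$ and may change between occurrences.

**Definition 1.**

(i) A *universe* $(X,\mu)$ is a Borel probability measure $\mu$ on $\mathbb B$ together with its support $X$.

(ii) An *encoding* is a bounded, jointly measurable process $\Phi$ on $X$ together with a positive Borel function $n$, bounded away from zero, such that Eq. (1) holds. It is *bipolar* if $\Phi$ takes values in $\{-1,1\}$.

(iii) As in [1, Definition 5], it has *length scale* $l$ if $P(x,y)>0$ for $|x-y|<l$ and $P(x,y)=0$ otherwise.

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$ and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. The norm $\|\cdot\|_\infty$ is the supremum over all of $X$. If $P\ge0$, then $P$ is a contraction in all these norms, by Jensen's inequality.

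**Definition 2.** Let $\mathcal F$ be the set of $f\in C^2(\mathbb R^d)$ for which $|f|$, $|\nabla f|$ and the operator norm of $\nabla^2f$ are at most $1$ on $\mathbb B$. The *bias*, *noise level* and *error* of an encoding are
$$
b_p=\sup_{f\in\mathcal F}\|Pf-f\|_p,\qquad N=\int_XP(x,x)\,\mathrm d\mu(x),\qquad \mathcal E_D=\sup_{f\in\mathcal F}\big(\mathbf E\|\tilde f-f\|_2^2\big)^{1/2}.
$$

**Proposition 1.** *A bipolar encoding with $P\geq0$ satisfies*
$$
\max\{b_2^2,\ (N-1)/D\}\le \mathcal E_D^2\le b_2^2+N/D.
$$

*Proof.* The function $\tilde f$ is the average of $D$ independent copies of $\langle f,\Delta\rangle\Delta$, whose mean is $Pf$. Since $\Phi^2=1$, every sample has $\|\Delta\|_2^2=N$. Hence
$$
\mathbf E\|\tilde f-f\|_2^2=\|Pf-f\|_2^2+\frac{N\langle f,Pf\rangle-\|Pf\|_2^2}{D}.
$$
The last term is a variance, so it is nonnegative. It is at most $N/D$ for $f\in\mathcal F$, and equals $(N-1)/D$ for $f=1$. ∎

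**Example 1.** Consider the triangular covariance $k(x,y)=\max(0,1-|x-y|/l)$ on $[0,1]$, with $l\le1$, from [1, Example 1]. Its normalization function solves $n(x)=\int_0^1k(x,y)n(y)^{-1}\mathrm dy$.

Let $I\subset[0,1]$ be an interval of length $l/2$, and put $W=\int_I1/n$. On $I$ we have $n\ge W/2$, so $W\le l/W$. Four such intervals cover the support of $k(x,\cdot)$, which gives $n\le4\sqrt l$. For $f(x)=x$, it follows that
$$
Pf(0)-f(0)\ge\frac1{16l}\int_0^ly\,(1-y/l)\,\mathrm dy=\frac l{96}.
$$
The $O(l^2)$ estimate stated in [1, Theorem 3] therefore fails at the endpoints. Normalization alone does not remove boundary bias.

## 3 The transport kernel

In this section, we construct a kernel whose bias is controlled by an exact identity. Throughout Sections 3 and 4, the universe is finite, its weights are $\mu_x>0$, and $0<h\le1$.

For $z=(u,t)\in\mathbb R^d\times\mathbb R$, put
$$
\theta(x)=(x,|x|^2),\qquad q_z(x)=z\cdot\theta(x)=u\cdot x+t|x|^2.
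$$
Let $g$ be one of the following probability densities on $\mathbb R^{d+1}$:
$$
g_0(z)\propto e^{-1/(1-|z|^2)}\,1_{\{|z|<1\}},\qquad g_1(z)\propto e^{-\sqrt{1+|z|^2}}.
$$
Let $I_p$ be the norm of $|\nabla\log g|$ in $L^p(g\,\mathrm dz)$. For $g_0$, it is finite whenever $p<\infty$. For $g_1$, we have $I_\infty\le1$.

The first proposition is the standard existence result for semi-discrete entropic transport [11]. We include the proof because we also need continuity in the weights.

**Proposition 2.** *There is a vector $a\in\mathbb R^X$, depending continuously on the weights, such that*
$$
K(x,z)=\frac{\exp(q_z(x)/h+a_x)}{\sum_y\mu_y\exp(q_z(y)/h+a_y)}
$$
*satisfies, for all $x$ and $z$,*
$$
\sum_y\mu_yK(y,z)=1,\qquad\int K(x,z')g(z')\,\mathrm dz'=1.\tag{3}
$$

*Proof.* The first identity holds for every $a$. For the second, consider the smooth function
$$
J(a)=\int\log\Big(\sum_y\mu_ye^{q_z(y)/h+a_y}\Big)g(z)\,\mathrm dz-\sum_y\mu_ya_y.
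$$
It is unchanged when a constant is added to $a$. Keeping only a term with largest $a_y$, and using that $g$ is even, gives
$$
J(a)\ge\log\mu_{\min}+\mu_{\min}(\max a-\min a).
$$
The second derivative of $J$ in a direction $\xi$ is the average over $z$ of the variance of $\xi$ under the weights $\mu_yK(y,z)$. It is positive unless $\xi$ is constant.

Thus $J$ has a unique minimizer with $\sum_ya_y=0$. This minimizer is continuous in the weights by the implicit function theorem. The equation $\partial J/\partial a_x=0$ is the second identity. ∎

**Definition 3.** The *transport kernel* is
$$
P(x,y)=\int K(x,z)K(y,z)g(z)\,\mathrm dz.
$$

This kernel is positive and, by Eq. (3), satisfies Eq. (1). It is the kernel of the encoding with $\Phi(x)=\pm K(x,Z)$ and $n=1$, where $Z$ has density $g$ and the sign is a single independent fair sign.

Let $\mathcal F_X\supset\mathcal F$ be the set of $C^2$ functions whose gradient and Hessian have norm at most $1$ on the convex hull of $X$.

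**Proposition 3.** *The transport kernel satisfies*
$$
P\theta(x)-\theta(x)=h\int K(x,z)\nabla g(z)\,\mathrm dz.\tag{4}
$$
*Consequently, $\|Pf-f\|_p\le3I_ph$ for all $f\in\mathcal F_X$ and $1\le p\le\infty$.*

*Proof.* Differentiating $K$ gives
$$
h\nabla_zK(x,z)=K(x,z)\Big(\theta(x)-\sum_y\mu_yK(y,z)\theta(y)\Big).
$$
Both $K$ and $\nabla_zK$ are bounded, while $g$ and $\nabla g$ are integrable. Multiplying by $g$ and integrating by parts therefore gives Eq. (4).

For $p<\infty$, Jensen's inequality and the two identities in Eq. (3) yield
$$
\sum_x\mu_x|P\theta(x)-\theta(x)|^p\le h^p\sum_x\mu_x\int K(x,z)|\nabla\log g|^pg\,\mathrm dz=(hI_p)^p.
$$
The corresponding bound for $p=\infty$ is immediate.

The vector $P\theta(x)-\theta(x)$ controls two moments at once. Its first $d$ coordinates form $\sum_y\mu_yP(x,y)(y-x)$. Its inner product with $(-2x,1)$ is $\sum_y\mu_yP(x,y)|y-x|^2$. Since $P\ge0$, Taylor's formula gives
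$$
|Pf(x)-f(x)|\le\big(1+\tfrac{\sqrt5}2\big)\,|P\theta(x)-\theta(x)|.\qquad∎
$$

The parameter $z$ has $d+1$ coordinates, so one might expect a noise level of order $h^{-(d+1)/2}$. The next proposition will give order $h^{-d/2}$. It shows that, for bounded $z$, the function $K$ is within a constant factor of a sum of that many positive products. Here $\nabla q_z(x)=u+2tx$.

**Proposition 4.** *Let $R\geq1$. For $v\in\mathbb R^d$, $x\in X$ and $|z|\le R$, put*
$$
G_v(x,z)=\exp\Big(-\frac{|v-\nabla q_z(x)-4Rx|^2}{4h(t+2R)}\Big).
$$

*(i) There are positive continuous functions $\alpha_v,\beta_v$ with $K(x,z)G_v(x,z)=\alpha_v(x)\beta_v(z)$.*

*(ii) There is a set $V\subset\mathbb R^d$ with $|V|\le C(R/h)^{d/2}$ such that, for all these $x$ and $z$,*
$$
\max_{v\in V}G_v(x,z)\ge\tfrac12,\qquad\sum_{v\in V}G_v(x,z)\le C.
$$

*Proof.* Put $\tau=t+2R\in[R,3R]$, so that $\nabla q_z(x)+4Rx=u+2\tau x$. Expanding the square gives
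$$
q_z(x)-\frac{|v-u-2\tau x|^2}{4\tau}=\big(v\cdot x-2R|x|^2\big)-\frac{|v-u|^2}{4\tau}.
$$
The right-hand side is a function of $x$ plus a function of $z$, which proves (i).

For (ii), let $V$ consist of the points of $\sqrt{Rh/d}\,\mathbb Z^d$ in $B(0,8R)$. It has the stated size. Since $|u+2\tau x|\le7R$, some $v\in V$ lies within $\frac12\sqrt{Rh}$ of $u+2\tau x$. For this point, $G_v\ge e^{-1/16}$. Finally,
$$
\sum_{v\in V}G_v\le\sup_{w\in\mathbb R^d}\sum_{k\in\mathbb Z^d}e^{-|k-w|^2/(12d)}\le C.\qquad∎
$$

## 4 Bipolar realization

In this section, we take $g=g_0$ and pass from the transport kernel to a bipolar encoding. We first realize the kernel by a process with a small deterministic envelope, and then round that process to signs. The first step uses the rounding argument of Beck and Fiala [12], in its mean-preserving form.

**Proposition 5.** *Let $T$ be a nonnegative matrix with column sums at most $1$, and let $\omega$ be a nonnegative vector. There is a random vector $m$ of nonnegative integers such that $\mathbf Em=\omega$ and, surely, $(Tm)_v\le(T\omega)_v+1$ for every row $v$.*

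*Proof.* Start from $\omega$. Call a coordinate free if it is not an integer. Call a row active if its entries in the free columns sum to more than $1$.

While free coordinates remain, they outnumber the active rows. Hence some nonzero vector supported on the free coordinates is annihilated by all active rows. Move along this vector, forwards or backwards, until a free coordinate first reaches an integer. Choose the two probabilities so that the move has mean zero.

The procedure ends after finitely many moves. The value of a row is constant while the row is active. Afterwards it changes by at most $1$, because each free coordinate stays between two consecutive integers. ∎

**Proposition 6.** *The transport kernel is the covariance of a centered process $\Psi$ with $|\Psi(x)|\le Q(x)$, where $Q$ is deterministic, positive and continuous in the weights, and*
$$
\sum_x\mu_xQ(x)^2\le N_0:=Ch^{-d/2}.
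$$

*Proof.* Apply Proposition 4 with $R=1$. With sums over $v\in V$, we have
$$
\tfrac12K(x,z)\le\sum_v\alpha_v(x)\beta_v(z)\le CK(x,z).\tag{5}
$$
Rescale each pair, keeping its product, so that $\sum_x\mu_x\alpha_v(x)=\int\beta_vg=:c_v$. This determines both factors, and they are continuous in the weights. By Eqs. (3) and (5),
$$
\sum_vc_v\alpha_v(x)\le C,\qquad\sum_vc_v\beta_v(z)\le C.
$$
Put $A=\sum_v\alpha_v$ and $L=\sum_v\beta_v$. The Cauchy–Schwarz inequality gives $A^2\le C\sum_v\alpha_v/c_v$ and $L^2\le C\sum_v\beta_v/c_v$. Hence
$$
\sum_x\mu_xA(x)^2\le C|V|,\qquad\int L^2g\,\mathrm dz\le C|V|.\tag{6}
$$

Consider the finitely many continuous functions $K(x,\cdot)K(y,\cdot)$ and $K(x,\cdot)L$ on the closed unit ball of $\mathbb R^{d+1}$. By Carathéodory's theorem, some finitely supported probability measure $\sum_k\gamma_k\delta_{z_k}$ on that ball gives them the same integrals as $g$ does.

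Apply Proposition 5 with $T_{vk}=\beta_v(z_k)/L(z_k)$ and $\omega_k=\gamma_kL(z_k)^2$. With independent fair signs $r_{kj}$, independent of $m$, define
$$
\Psi(x)=\sum_k\sum_{j=1}^{m_k}r_{kj}\frac{K(x,z_k)}{L(z_k)}.
$$
This process is centered, and its covariance is $\sum_k\gamma_kK(x,z_k)K(y,z_k)=P(x,y)$. Using both sides of Eq. (5), we obtain
$$
\begin{aligned}
|\Psi(x)|&\le2\sum_v\alpha_v(x)(Tm)_v\le2\sum_v\alpha_v(x)\Big(1+\sum_k\gamma_k\beta_v(z_k)L(z_k)\Big)\\
&\le2A(x)+2C\int K(x,z)L(z)g(z)\,\mathrm dz=:Q(x).
\end{aligned}
$$
The function $Q$ does not involve the points $z_k$ and is continuous in the weights. By Jensen's inequality and Eq. (3), the last integral has squared $L^2(\mu)$ norm at most $\int L^2g$. Eq. (6) completes the proof. ∎

Rounding $\Psi/Q$ to signs preserves the covariance at distinct points but increases it on the diagonal. This would break Eq. (1). We compensate in advance by building the transport kernel for different weights.

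**Theorem 1.** *Every finite universe has a centered bipolar encoding with $P>0$ and $N\le Ch^{-d/2}$ such that*
$$
\|Pf-f\|_p\le3I_ph\qquad\text{for all }f\in\mathcal F_X\text{ and }1\le p<\infty.
$$

*Proof.* For $\chi\in[1/(1+N_0),1]^X$, put $\bar\chi=\sum_x\mu_x\chi_x$ and $\lambda_x=\mu_x\chi_x/\bar\chi$. Let $P_\lambda$, $\Psi$ and $Q$ be the objects of Proposition 6 for the weights $\lambda$. The numbers
$$
e_x=\lambda_x\big(Q(x)^2-P_\lambda(x,x)\big)
$$
lie in $[0,N_0]$ and are continuous in $\chi$. By Brouwer's fixed point theorem, we can choose $\chi$ with $\chi_x=1/(1+e_x)$ for all $x$.

Given $\Psi$, let the $\Phi(x)$ be independent signs with means $\Psi(x)/Q(x)$. Put $n(x)=\sqrt{\bar\chi}/(\chi_xQ(x))$. The kernel $P$ of $\Phi/n$ then satisfies
$$
\mu_yP(x,y)=\chi_x\big(\lambda_yP_\lambda(x,y)+e_x1_{\{x=y\}}\big).
$$
The sum over $y$ is $\chi_x(1+e_x)=1$, so Eq. (1) holds. The noise level is $\sum_x\chi_x\lambda_xQ(x)^2\le N_0$.

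The same formula gives $Pf-f=\chi\,(P_\lambda f-f)$, where $P_\lambda$ acts with respect to $\lambda$. Since $\mu_x\chi_x^p\le\lambda_x$, the bias bound follows from Proposition 3. ∎

## 5 Approximation properties on arbitrary universes

In this section, we drop the assumption that $X$ is finite. None of the bounds above depends on the number of points or on their weights, so a fine discretization suffices.

**Definition 4.** A universe is *$\kappa$-regular* if $\mu(B(x,r))\ge\kappa r^d$ for all $x\in X$ and $0<r\le1$, where $0<\kappa\le 1$.

Given $\delta>0$, choose a maximal $\delta$-separated set $Y\subset X$. Let $\pi:X\to Y$ be a Borel nearest-point map, so that $|\pi x-x|\le\delta$. Equip $Y$ with the image of $\mu$. Each point of $Y$ has positive weight, because its fibre contains a neighbourhood of it in $X$.

**Proposition 7.** *Composing an encoding of $Y$ with $\pi$ gives an encoding of $X$ with the same noise level. If its kernel is nonnegative, each $b_p$ increases by at most $2\delta$. If $X$ is $\kappa$-regular, then $Y$ is $2^{-d}\kappa$-regular.*

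*Proof.* The new kernel is $P(x,y)=P_Y(\pi x,\pi y)$, which gives the first claim. Every $f\in\mathcal F$ is $1$-Lipschitz on $\mathbb B$. Hence $|Pf(x)-P_Yf(\pi x)|\le\delta$ and $|f(x)-f(\pi x)|\le\delta$, which gives the second. For the third, note that $\pi$ maps $X\cap B(y,r/2)$ into $B(y,r)$ for every $y\in Y$. ∎

### 5.1 Approximation in the mean

The following is the main result.

**Theorem 2.** *Let $(X,\mu)$ be any universe and $0<\varepsilon\le l\le1$. There is a bipolar encoding with length scale $l$ such that*
$$
N\le C(l\varepsilon)^{-d/2}\qquad\text{and}\qquad b_p\le C_p\,\varepsilon\quad\text{for all }1\le p<\infty,
$$
*where $C_p$ depends only on $d$ and $p$.*

*Proof.* We first obtain a nonnegative kernel that vanishes at distances at least $l$. Discretize with $\delta=\varepsilon/8$, and split $Y$ into at most $Cl^{-d}$ blocks of diameter at most $l/2$.

Give each block its conditional measure, and map it into $\mathbb B$ by $y\mapsto(y-y_0)/l$, where $y_0$ is one of its points. Apply Theorem 1 with $h=\varepsilon/l$. For $f\in\mathcal F$, the function $x\mapsto f(y_0+lx)/l$ satisfies the hypothesis of that theorem. The bias on the block, measured with its conditional measure, is thus at most $3I_plh=3I_p\varepsilon$.

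Use independent processes on different blocks, and multiply each normalization function by the square root of the mass of its block. The processes are centered, so the kernel vanishes between blocks and we obtain an encoding of $Y$. The noise levels of the blocks add up.

Proposition 7 now gives a bipolar encoding $(\Phi,n)$ of $X$ with
$$
N\le Cl^{-d}h^{-d/2}=C(l\varepsilon)^{-d/2},\qquad b_p\le(3I_p+1)\varepsilon.
$$
Its kernel $P$ is nonnegative, has finite rank, and vanishes for $|x-y|\geq l$.

It remains to make the kernel positive at every distance below $l$. We use the dead leaves process [13]. Take independent uniform points $U_1,U_2,\dots$ in $2\mathbb B$, each with an independent fair sign. Let $\Phi_0(x)$ be the sign of the first $U_j$ with $|U_j-x|<l/2$. Its covariance $k_0(x,y)$ is positive for $|x-y|<l$ and zero otherwise.

Let $\Phi_s$ equal $\Phi_0$ with probability $s$ and $\Phi$ otherwise. The kernel of $\Phi_s/n$ is
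$$
P_s(x,y)=(1-s)P(x,y)+s\frac{k_0(x,y)}{n(x)n(y)}.
$$
Consider the equation $w\cdot P_sw=1$ in the Banach space of bounded Borel functions on $X$. At $s=0$ it has the solution $w=1$, where the derivative in $w$ is $I+P$. This operator is injective because $P$ is positive semidefinite. It is then invertible because $P$ has finite rank.

The implicit function theorem gives solutions $w_s$ that tend uniformly to $1$ as $s\to0$. For small $s>0$, the pair $(\Phi_s,n/w_s)$ is therefore a bipolar encoding with length scale $l$. Its kernel tends uniformly to $P$. Choosing $s$ so that the two kernels differ by at most $\varepsilon$ changes $N$ and every $b_p$ by at most $\varepsilon$. ∎

### 5.2 Uniform approximation

With $g=g_1$, Proposition 3 bounds the bias at every point. The difficulty now lies in the noise level, because $z$ is unbounded. We need an elementary fact.

**Proposition 8.** *Let $\rho$ be a log-concave probability density on $\mathbb R$ with $\int e^s\rho(s)\,\mathrm ds=1$. Then $\rho\le4e^4$ on $(-\infty,-1]$.*

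*Proof.* Suppose that $\rho(s_0)>4e^4$ with $s_0\le-1$. Some $s_1\in[s_0+\frac14,s_0+\frac12]$ has $\rho(s_1)\le4$. Log-concavity gives $\rho(s)\le4e^{-8(s-s_1)}$ for $s\ge s_1$. Hence
$$
1=\int e^s\rho(s)\,\mathrm ds\le e^{s_1}\big(1+\tfrac47\big)\le\tfrac{11}7e^{-1/2}<1,
$$
a contradiction. ∎

**Theorem 3.** *Let $(X,\mu)$ be $\kappa$-regular and $0<\varepsilon\le1$. There is a real-valued encoding with $P>0$ everywhere such that*
$$
b_\infty\le\varepsilon\qquad\text{and}\qquad N\le C\kappa^{-1}\varepsilon^{-d/2}.
$$

*Proof.* Discretize with $\delta=\varepsilon/4$, and take the transport kernel with $g=g_1$ and $h=\varepsilon/6$. Propositions 3 and 7 give $b_\infty\le\varepsilon$. By Proposition 7, it suffices to prove $N\le C\kappa^{-1}h^{-d/2}$ on a finite $\kappa$-regular universe.

Put $M(z)=\max_xK(x,z)$. By Eq. (3),
$$
N=\int\sum_x\mu_xK(x,z)^2g(z)\,\mathrm dz\le\int Mg\,\mathrm dz.
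$$
We estimate this integral on each shell $\Omega_R=\{R-1\le|z|<R\}$, for $R=1,2,\dots$. Set
$$
\eta=e^{-R/(2d)},\qquad r=\eta\sqrt h,\qquad\Lambda=\frac8{\kappa r^d}.
$$
The part of the shell where $M\le\Lambda$ contributes at most
$$
\Lambda\int_{\Omega_R}g\,\mathrm dz\le C\kappa^{-1}h^{-d/2}R^de^{-R/2}.\tag{7}
$$

For the remaining part, use Proposition 4. For $v\in V$, let $x_v$ maximize $\alpha_v$, and put
$$
S_v=\{z\in\Omega_R:\ M(z)>\Lambda,\ \ K(x_v,z)G_v(x_v,z)\ge M(z)/2\}.
$$
These sets cover the remaining part. Indeed, given $z$, choose $x$ with $K(x,z)=M(z)$ and then $v$ with $G_v(x,z)\geq\frac12$. Replacing $x$ by $x_v$ can only increase $\alpha_v(x)\beta_v(z)$.

Fix $v$ and write $x=x_v$. On $S_v$, we have both $K(x,z)\ge M(z)/2$ and $G_v(x,z)\ge\frac12$. The latter implies
$$
|\nabla q_z(x)-(v-4Rx)|\le3\sqrt{Rh}.\tag{8}
$$
For $y\in X$, let $\nu_y$ be the probability measure with density $K(y,\cdot)g$, and put $\sigma=\nu_x(S_v)$. Then $\int_{S_v}Mg\le2\sigma$. We claim that
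$$
\sigma\le CR\eta.\tag{9}
$$

We may assume $\sigma>0$. By Eq. (3) and the bound $K(x,\cdot)\geq\Lambda/2$ on $S_v$,
$$
\sum_y\mu_y\nu_y(S_v)=\int_{S_v}g\,\mathrm dz\le\frac{2\sigma}\Lambda=\kappa r^d\,\frac\sigma4.
$$
Regularity therefore provides $y\in X\cap B(x,r)$ with $\nu_y(S_v)\le\sigma/4$. In particular $y\neq x$, so
$$
U(z)=\log\frac{K(y,z)}{K(x,z)}=\frac{\nabla q_z(x)\cdot(y-x)+t|y-x|^2}h+a_y-a_x
$$
is a nonconstant affine function of $z$.

By Eq. (8), the values of $U$ on $S_v$ lie within $(3\sqrt{Rh}\,r+Rr^2)/h\le4R\eta$ of a constant. One of these values is at most $-\log4$, since $\nu_y(S_v)\le\nu_x(S_v)/4$. If $8R\eta>\frac13$, then Eq. (9) is trivial. Otherwise, $U$ maps $S_v$ into an interval of length $8R\eta$ contained in $(-\infty,-1]$.

The density of $\nu_x$ is log-concave, because $g_1$ is log-concave and the logarithm of the denominator of $K$ is convex in $z$. By Prékopa's theorem that marginals of log-concave densities are log-concave [14], $U$ has a log-concave density under $\nu_x$. Moreover, $\int e^U\mathrm d\nu_x=1$. Proposition 8 gives $\sigma\le32e^4R\eta$, which proves Eq. (9).

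Finally, we sum Eq. (9) over $v\in V$, add Eq. (7), and sum over $R$:
$$
N\le C\kappa^{-1}h^{-d/2}\sum_{R\ge1}\Big(R^de^{-R/2}+R^{1+d/2}e^{-R/(2d)}\Big)\le C\kappa^{-1}h^{-d/2}.\qquad∎
$$

**Example 2.** Theorem 3 applies to every convex body and to the closure of every Lipschitz domain in $\mathbb B$, with any density that is bounded away from zero. The density need not be continuous. The second-order estimate holds at every point, including corners and points where the density jumps.

## 6 Lower bounds

In this section, we show that Theorem 2 is optimal in both $l$ and $\varepsilon$, and that it does not extend to $p=\infty$. Neither statement assumes that the encoding is bipolar.

**Theorem 4.** *For every $0<l\le1$, there is a universe on which every encoding with length scale $l$ satisfies*
$$
N\ge(4l)^{-d}\qquad\text{and}\qquad b_1\ge c\,l^{-1}N^{-2/d}.
$$

*Proof.* Choose a maximal $2l$-separated subset of $\frac12\mathbb B$. By comparing volumes, it has $m\ge(4l)^{-d}$ points. Let $\mu$ be uniform on the union $X$ of the balls of radius $l/2$ around these points. The volume of $X$ is at least $8^{-d}$ times that of $\mathbb B$, so $\mu(B(x,r))\le(8r)^d$ for all $x$ and $r$.

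Distinct balls are at distance at least $l$, so $P$ vanishes between them. Their $L^2$-normalized indicators $e_1,\dots,e_m$ are thus orthonormal and fixed by $P$. Bessel's inequality gives
$$
m=\sum_j\mathbf E\langle e_j,\Delta\rangle^2\le\mathbf E\|\Delta\|_2^2=N.
$$

For the second bound, let $\Pi$ be the symmetric probability measure $P(x,y)\,\mathrm d\mu(x)\,\mathrm d\mu(y)$. Let $\xi(x)$ be $x$ minus the centre of its ball. Then $x-y=\xi(x)-\xi(y)$ for $\Pi$-almost every pair. Since $|\xi|\le l/2$ and the coordinate functions belong to $\mathcal F$,
$$
s^2:=\int|x-y|^2\,\mathrm d\Pi=2\int\xi(x)\cdot\Big(x-\int yP(x,y)\,\mathrm d\mu(y)\Big)\mathrm d\mu(x)\le d\,l\,b_1.
$$
By Markov's inequality, $\Pi$ gives mass at least $\frac12$ to $\{|x-y|\le2s\}$. Also, $\iint P^2\,\mathrm d\mu\,\mathrm d\mu=\mathbf E\langle\Delta,P\Delta\rangle\le N$. The Cauchy–Schwarz inequality now gives $\frac14\le N(16s)^d$, and the claim follows. ∎

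Theorem 4 and Theorem 2, applied with $\varepsilon/\max(1,C_p)$, together prove Eq. (2).

**Remark 1.** A bias of order $l^2$ at length scale $l$, as envisaged in [1], can thus be attained in $L^p$ on every universe. Its worst-case noise level is of order $l^{-3d/2}$, compared with $l^{-d}$ for a product of triangular encodings on a torus.

**Theorem 5.** *For every $0<\varepsilon\le1$, there is a finite universe on which every encoding with $P\ge0$ and $b_\infty\le\varepsilon$ has $N\ge c\,\varepsilon^{-(d+1)/2}$.*

*Proof.* Put $m=\lfloor(20d\varepsilon)^{-1/2}\rfloor$. Since always $N\ge1$, we may assume $m\geq1$. Put $\gamma=1/(5dm^2)$, so that $\gamma\ge4\varepsilon$. List the $J=m^{d+1}$ points
$$
d^{-1/2}\Big(\frac{i_1}{m^2},\frac{i_2}m,\dots,\frac{i_d}m\Big),\qquad1\le i_1\le m^2,\quad1\le i_2,\dots,i_d\le m,
$$
as $x_1,\dots,x_J$, with nondecreasing first coordinate. Give $x_j$ a weight $\mu_j$ proportional to $\eta^j$, where $\eta=\gamma/(12J)$.

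The matrix $T_{ji}=\mu_iP(x_j,x_i)$ is stochastic. For $i>j$, symmetry of $P$ gives $T_{ji}=T_{ij}\mu_i/\mu_j\le\eta$.

Write $x=(x^1,x')$ and define $f_j(x)=\frac15(x^1-|x'-x_j'|^2)$. This function belongs to $\mathcal F$, and $f_j(x_i)\le f_j(x_j)-\gamma$ for every $i<j$. Hence
$$
-\varepsilon\le Pf_j(x_j)-f_j(x_j)\le-\gamma\sum_{i<j}T_{ji}+2J\eta.
$$
It follows that $\sum_{i<j}T_{ji}\le\frac14+\frac16$, while $\sum_{i>j}T_{ji}\le\frac1{12}$. Thus $T_{jj}\ge\frac12$ for all $j$, and $N=\sum_jT_{jj}\ge J/2$. ∎

## 7 Application: choosing the length scale and smoothing data

In this section, we draw two consequences, one for the transform at finite dimensionality and one for regression.

### 7.1 The error at finite dimensionality

**Corollary 1.** *For all $D\ge1$ and $0<l\le1$,*
$$
\sup_\mu\ \inf\ \mathcal E_D\ \asymp\ (D^2l^d)^{-1/(d+4)}+(Dl^d)^{-1/2}.
$$
*The infimum is over the bipolar encodings of $(X,\mu)$ with length scale $l$, and the constants depend only on $d$.*

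*Proof.* Put $\varepsilon_0=(D^2l^d)^{-1/(d+4)}$, so that $(l\varepsilon_0)^{-d/2}/D=\varepsilon_0^2$. The upper bound follows from Proposition 1 and Theorem 2 with $\varepsilon=\min(l,\varepsilon_0)$.

On the universe of Theorem 4, Proposition 1 gives
$$
\mathcal E_D^2\ge c\,\big(l^{-2}N^{-4/d}+N/D\big).
$$
For $N\ge2$, this uses $N-1\ge N/2$. For $N<2$, the first term is bounded below by a constant and absorbs the second.

The weighted geometric mean of the two terms, with weights $d/(d+4)$ and $4/(d+4)$, equals $\varepsilon_0^2$. In addition, $N/D\ge4^{-d}(Dl^d)^{-1}$. ∎

**Remark 2.** The right-hand side decreases with $l$. The choice $l=1$ gives an error $O(D^{-2/(d+4)})$ on every universe. Balancing a bias $l^2$ against a noise level $l^{-d}$ would instead suggest $l=D^{-1/(d+4)}$. That choice has the larger worst-case error $D^{-(d+8)/(d+4)^2}$.

The proof of Theorem 4 shows why. Smoothing an isolated piece of the universe pulls its points inwards on average. To cancel this pull, the piece must be correlated with other pieces.

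### 7.2 Regression on an arbitrary design

**Corollary 2.** *For any distinct points $x_1,\dots,x_m\in\mathbb B$, there is a symmetric, positive semidefinite, doubly stochastic matrix $S$ with the following property. If $f\in\mathcal F$ and $y_i=f(x_i)+\zeta_i$, with centered uncorrelated errors of variance at most $1$, then*
$$
\frac1m\sum_{i=1}^m\mathbf E\big((Sy)_i-f(x_i)\big)^2\le Cm^{-4/(d+4)}.
$$

*Proof.* Apply Theorem 2 to the uniform measure on the points, with $l=1$ and $\varepsilon=m^{-1/(d+4)}$. Put $S_{ij}=P(x_i,x_j)/m$. The eigenvalues of $S$ lie in $[0,1]$, so the left-hand side is at most
$$
b_2^2+\operatorname{tr}(S^2)/m\le b_2^2+N/m\le Cm^{-4/(d+4)}.\qquad∎
$$

This is the classical minimax rate for twice differentiable functions [15]. Here it is attained with symmetric nonnegative weights and no assumption on the design.

## 8 Connections with other smoothing methods

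In this section, we first compare the results with those for other symmetric smoothers. We then identify the earlier ideas used in the proofs.

### 8.1 Fuzzy partitions and doubly stochastic kernels

For a partition of unity $(A_s)$, the fuzzy transform followed by its inverse [16] has kernel $\sum_sA_s(x)A_s(y)/\int A_s\,\mathrm d\mu$. The transport kernel has the same form, with the continuously indexed partition $A_z(x)=K(x,z)g(z)$. Coifman and Hirn [17] also build doubly stochastic kernels by integrating over an auxiliary space.

Taking Bernstein polynomials for the $A_s$ gives the Bernstein–Durrmeyer operators. For arbitrary measures, their rates of convergence in $L^p$ were studied by Berdysheva and Li [9]. This is the closest earlier result we know that, like Theorem 2, places no condition on the measure. Its estimates are of first order.

Averaging over random partitions is another route. Mondrian forests attain the second-order regression rate for a positive Lipschitz density, away from the boundary of a cube [10]. Theorem 2 needs neither restriction. It achieves this by adapting the whole partition to $\mu$.

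### 8.2 Entropic optimal transport

The function $K$ is the density of an entropic transport plan [11]. For smooth marginals, the kernel obtained by following such a plan forwards and backwards has been related to diffusions [18, 19]. The integration by parts in Eq. (4) is an entropic analogue of Fathi's construction of Stein kernels from moment maps [20].

Positive factorizations of Gaussian kernels were used by Scetbon and Cuturi [21]. The variable $\nabla q_z(x)+4Rx$ in Proposition 4 is a form of Minty's parametrization, which was applied to entropic transport in [22].

The step that appears to be new is the transport onto *quadratic* functions. It controls the second moment together with the drift, and Proposition 4 shows that the extra parameter does not increase the order of the noise level.

## 9 Conclusion

We showed that irregular boundaries and measures do not prevent second-order accuracy of the hyperdimensional transform in $L^p$ for $p<\infty$, even with bipolar encodings. The worst-case noise level has exact order $(l\varepsilon)^{-d/2}$. This determines the optimal worst-case error for every dimensionality and every length scale $l\le1$. Uniform second-order accuracy is possible under a lower mass bound, but cannot be guaranteed over all measures.

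The encodings depend on the measure, and we have not studied the cost of computing them or the growth of the constants with $d$. We also leave open whether the exponent $(d+1)/2$ in Theorem 5 is optimal, and whether the encoding in Theorem 3 can be made bipolar.
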